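\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \textbf{Bounding the complexity of submanifold fitting\\ via a subadditive modulus of continuity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the bound of Hanson and Raginsky on the Rademacher complexity of encoder-decoder maps built from compositions of flows. The comparison function in their bound dominates the exact modulus of continuity of the flows, and that modulus is subadditive. Errors in the times, the vector fields, and the initial point can therefore be followed together through one scalar recursion. The proof also corrects a normalization. The original bound holds with constant $4\sqrt2$ when its stability parameter $\bar B$ is at least $1$. For smaller $\bar B$ it holds with an extra factor $\lceil 1/\bar B\rceil$, and an example shows that a factor of this order is necessary. Deleting one occurrence of $\bar B$ from the statement gives a bound that always holds with constant $4\sqrt2$.
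\end{abstract}

\section{Introduction}

In \textit{manifold learning}, one looks for a low-dimensional submanifold of $\Reals^d$ that passes close to a random sample. Hanson and Raginsky \cite{HR22,HR25} proposed to look among the orbits of families of vector fields, which are immersed submanifolds by a theorem of Sussmann \cite{Sus73}. A point is encoded as a list of $m$ times, and it is decoded by following $m$ vector fields for those times. Their main result \cite[Thm.~3]{HR22} bounds the Rademacher complexity of this model by an entropy integral, in which the stability of the flows enters through a possibly nonlinear \textit{comparison function} $\beta$.\footnote{Numbered statements, and the correction given below, refer to the arXiv version \cite{HR22}. We have not compared it with the text of the journal version \cite{HR25}.}

The work lies in constructing a net of the model class. In \cite{HR22}, the approximation error is split into three parts, each with its own argument: iteration of $\beta$ for the initial point, a telescoping sum of hybrid compositions for the vector fields, and a rescaling for the times. For Lipschitz layers there is a more direct route, a forward induction on the layers, which Bartlett, Foster, and Telgarsky \cite{BFT17} use for neural nets and trace to earlier work of Bartlett. Marion \cite{Mar23} likewise relies on Lipschitz estimates for neural ODEs, and \cite{HR24} treats those by a series expansion. These results do not retain a nonlinear $\beta$. Nor does the induction carry over as it stands: it produces $\beta$ of a sum of errors, whereas the theorem calls for a sum of values of $\beta$.

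We remove this obstacle by running the induction with a smaller function:
\begin{enumerate}
\item Replace $\beta$ by the exact common modulus of continuity $\omega$ of the flow maps. It is subadditive because $\Reals^d$ is convex.
\item Observe that one layer turns an error $r$ into at most $\omega(r)$ plus the errors made in that layer.
\item Unroll this recursion by subadditivity, and return to $\beta$ only at the end.
\end{enumerate}
This one recursion replaces the three-way split, the two multilayer lemmas \cite[Lemmas~4 and~5]{HR22}, and the rescaling. Dropping the rescaling also removes an error, which makes the printed theorem false without a lower bound on one of its parameters.

The individual ingredients are known. Subadditivity of moduli of continuity is classical \cite[Ch.~2]{DL93}. The product net and the use of the entropy integral follow \cite{HR22}. So does the interpolating curve in our one-layer estimate, which is the curve behind the Alekseev--Gr\"obner formula \cite[Sec.~I.14]{HNW93}. We prove all the estimates involved, including the entropy integral.

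Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the theorem, compares it with the original, and gives two examples. The proof occupies Section~\ref{sec:proof}, and Section~\ref{sec:conclusions} concludes.

\section{Model description and problem statement}\label{sec:model}

\subsection{The encoder-decoder architecture}

Fix an integer $m\ge1$, an interval $I=[T_0,T_1]$ containing $0$, and a compact set $K\subset\Reals^d$. Let $\cA$ be a nonempty family of functions $\Reals^d\to I$, and let $\cF$ be a nonempty family of vector fields on $\Reals^d$. Write $e^{tf}$ for the time-$t$ flow of $f$, and $|\cdot|$ for the Euclidean norm. The class $\cG$ of \textit{reconstruction maps} consists of all
\begin{equation}\label{eq:G}
G(x)=e^{a_m(x)f_m}\circ\dots\circ e^{a_1(x)f_1}\xi
\end{equation}
with $a_j\in\cA$, $f_j\in\cF$, and $\xi\in K$. For smooth fields, the orbit theorem places the image of $G$ in an immersed submanifold. Neither this fact nor smoothness is needed below.

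\subsection{The learning problem}

Let $S=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a distribution $\mu$ with support $K$. The learner minimizes $\frac1n\sum_i|X_i-G(X_i)|$ over $\cG$. A standard inequality, recalled in \cite[Thm.~2]{HR22}, controls the resulting excess risk through the expectation of the \textit{empirical Rademacher complexity}
\begin{equation*}
\cR_n(\cG):=\Ex\bigg[\sup_{G\in\cG}\frac1n\sum_{i=1}^n\eps_i|X_i-G(X_i)|\,\bigg|\,S\bigg],
\end{equation*}
where the $\eps_i$ are independent uniform signs, independent of $S$. This is the quantity to be bounded.

\section{Main result and examples}\label{sec:main}

The hypotheses are those of \cite{HR22}.

\begin{assumption}\label{as:A}
The restrictions to $K$ of the functions in $\cA$ form an equicontinuous family.
\end{assumption}

\begin{assumption}\label{as:F}
Every $f\in\cF$ is $L$-Lipschitz and satisfies $|f|\le L_0$ on $\Reals^d$. Some compact set $\tilde K\supseteq K$ contains all points $e^{t_mf_m}\circ\dots\circ e^{t_1f_1}\xi$ with $t_j\in I$, $f_j\in\cF$, $\xi\in K$.
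\end{assumption}

Fix a \textit{comparison function}, that is, a continuous map $\beta:[0,\infty)\times\Reals\to[0,\infty)$, nondecreasing in its first argument, with $\beta(r,0)=r$, $\beta(0,t)=0$, and
\begin{equation}\label{eq:beta}
|e^{tf}y-e^{tf}y'|\le\beta(|y-y'|,t)
\end{equation}
for all $f\in\cF$, $t\in\Reals$, and $y,y'\in\Reals^d$. The right derivative $\kappa(t):=\lim_{r\downarrow0}\beta(r,t)/r$ is assumed to exist. By Gr\"onwall's inequality, $\beta(r,t)=re^{L|t|}$ is one such function. We use the following notation:
\begin{itemize}
\item $D$ is the diameter of $\tilde K$.
\item $\cN(\Theta,u)$ is the least number of closed balls of radius $u$, centered in $\Theta$, that cover $\Theta$. Distances are uniform over $K$ for $\cA$ and $\cG$, uniform over $\tilde K$ for $\cF$, and Euclidean for $K$. By the Arzel\`a--Ascoli theorem, $\cN(\cA,u)$ and $\cN(\cF,u)$ are finite for $u>0$.
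\item $\bar\beta(r):=\max_{t\in I}\beta(r,t)$, and $\bar\beta^j$ is its $j$-fold iterate, with $\bar\beta^0(r)=r$.
\item $\bar B:=\max_{t\in I}\big|\int_0^t\kappa(t-s)\dif s\big|$.
\item Given $c>0$, the radii $\rho_1(\delta),\rho_2(\delta),\rho_3(\delta)$ are the largest $\delta_1,\delta_2,\delta_3\ge0$ such that
\begin{equation}\label{eq:rho}
\begin{gathered}
\sum_{j=0}^{m-1}\bar\beta^j(cL_0\delta_1)\le\delta,\\
\sum_{j=0}^{m-1}\bar\beta^j(\bar B\delta_2)\le\delta,\qquad \bar\beta^m(\delta_3)\le\delta.
\end{gathered}
\end{equation}
As in \cite{HR22}, this definition presupposes $L_0,\bar B\in(0,\infty)$. The radii are then positive and finite for $\delta>0$.
\end{itemize}
For weights $\gamma_1,\gamma_2,\gamma_3>0$ with sum $1$, put
\begin{align*}
h_{c,\gamma}(\delta)&:=m\log\cN(\cA,\rho_1(\gamma_1\delta))\\
&\qquad+m\log\cN(\cF,\rho_2(\gamma_2\delta))\\
&\qquad+\log\cN(K,\rho_3(\gamma_3\delta)),\\
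J(c)&:=\inf_\gamma\int_0^D\sqrt{h_{c,\gamma}(\delta)}\dif\delta.
\end{align*}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:A} and~\ref{as:F}, for every sample $S\in K^n$ and every $c>0$,
\begin{equation}\label{eq:main}
\cR_n(\cG)\le 4\sqrt2\,\Big\lceil\frac1c\Big\rceil\,\frac{J(c)}{\sqrt n}.
\end{equation}
\end{theorem}

Theorem~3 of \cite{HR22} asserts that $\cR_n(\cG)\le CJ(\bar B)/\sqrt n$ for an absolute constant $C$. Taking $c=\bar B$ proves this with $C=4\sqrt2$ whenever $\bar B\ge1$, and with $C=4\sqrt2\lceil1/\bar B\rceil$ in general. Example~\ref{ex:counter} shows that this dependence on $\bar B$ is optimal up to an absolute factor, so the printed assertion is false if $\bar B$ may be arbitrarily small.

The natural correction is $c=1$. It has an absolute constant for every $\bar B$. Since $J$ is nondecreasing, it is also at least as strong as the printed assertion when $\bar B\ge1$.

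\begin{example}
Suppose $\bar\beta(r)=\Lambda r$, and let $s_m:=\sum_{j<m}\Lambda^j$ and $\cE(\Theta):=\int_0^\infty\sqrt{\log\cN(\Theta,u)}\dif u$. For $c=1$ the three radii are $\delta/(s_mL_0)$, $\delta/(s_m\bar B)$, and $\delta/\Lambda^m$. Equal weights give
\begin{align*}
\cR_n(\cG)\le\frac{12\sqrt2}{\sqrt n}\Big(&\sqrt m\,s_m\big(L_0\cE(\cA)+\bar B\cE(\cF)\big)\\
&+\Lambda^m\cE(K)\Big).
\end{align*}
Thus a small $\bar B$ reduces the cost of learning the vector fields, but not the cost of learning the encoder.
\end{example}

\begin{example}\label{ex:counter}
Let $0<T\le1$, $n\ge T^{-2}$, $d=2$, $m=1$, and $I=[0,T]$. Let $\mu$ be uniform on $K=\{(i/n,0):1\le i\le n\}$. Let $\cA$ consist of one smooth extension $\Reals^2\to I$ of each of the $2^n$ maps $K\to\{0,T\}$, and let $\cF$ consist of the constant field $(0,2/T)$. The assumptions hold with $\tilde K=[0,1]\times[0,2]$, $L_0=2/T$, and $\beta(r,t)=r$. Hence $\bar B=T$ and $D=\sqrt5$.

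For $c=\bar B$ we have $\rho_1(\delta)=\delta/2$ and $\rho_3(\delta)=\delta$. With equal weights, the first term of $h_{c,\gamma}(\delta)$ is at most $n\log2$ and vanishes for $\delta\ge6T$. The second is zero, and the third is at most $\log(1+3/\delta)\le3/\delta$. Therefore
\begin{equation*}
\frac{J(\bar B)}{\sqrt n}\le6T\sqrt{\log2}+\frac1{\sqrt n}\int_0^{\sqrt5}\sqrt{3/\delta}\dif\delta\le11T.
\end{equation*}

For a lower bound on $\cR_n(\cG)$, fix $\xi$. The loss at $x\in K$ is $|x-\xi|\le1$ if $a(x)=0$, and is at least $2$ if $a(x)=T$. Put $Z_x:=\sum_{i:X_i=x}\eps_i$, and choose $a(x)=T$ exactly when $Z_x>0$. Since $\Ex[Z_x\mid S]=0$, this gives
\begin{equation*}
\cR_n(\cG)\ge\frac1n\sum_{x\in K}\Ex[\max(Z_x,0)\mid S].
\end{equation*}
By Jensen's inequality, a summand is at least $\Ex\max(\eps_1,0)=1/2$ when $x$ occurs in $S$. That event has probability $1-(1-1/n)^n\ge1/2$. Consequently
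\begin{equation*}
\Ex\,\cR_n(\cG)\ge\frac14\ge\frac1{44\bar B}\cdot\frac{J(\bar B)}{\sqrt n}.
\end{equation*}
\end{example}

\begin{remark}
The discrepancy arises in the estimate of $D_1$ in \cite[Prop.~1]{HR22}. There time is rescaled to $[0,1]$ and $\beta$ is replaced by $\max_{\tau\in I}\beta(r,\tau t)$, but the old value of $\bar B$ is kept. The new function is at least $\beta(r,0)=r$, so its constant is at least $1$. With that constant, the argument of \cite{HR22} leads to a case $c\ge1$ of Theorem~\ref{thm:main}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with Dudley's entropy integral \cite{Dud67} for subsets of $\Reals^n$. For completeness we include the textbook chaining proof, whose first step is Massart's finite class bound \cite{Mas00}. Give $\Reals^n$ the maximum norm, and put $R(V):=\Ex\sup_{v\in V}\frac1n\sum_i\eps_iv_i$.

\begin{lemma}\label{lem:dudley}
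Every nonempty $V\subseteq[0,D]^n$ satisfies
\begin{equation*}
R(V)\le\frac{4\sqrt2}{\sqrt n}\int_0^D\sqrt{\log\cN(V,u)}\dif u.
\end{equation*}
\end{lemma}
\begin{proof}
For finite $W\subseteq[-b,b]^n$ and $\lambda>0$, Jensen's inequality gives $e^{\lambda nR(W)}\le|W|\cosh^n(\lambda b)\le|W|e^{n\lambda^2b^2/2}$. Optimizing $\lambda$ yields $R(W)\le b\sqrt{2\log|W|/n}$.

Let $V_j\subseteq V$ be a smallest net of radius $u_j:=2^{-j}D$. Write each point of $V_j$ as a point of $V_{j-1}$ plus a vector of norm at most $u_{j-1}=4(u_j-u_{j+1})$. At most $\cN(V,u_j)$ vectors are used, so
\begin{equation*}
R(V_j)-R(V_{j-1})\le\frac{4\sqrt2}{\sqrt n}\int_{u_{j+1}}^{u_j}\!\sqrt{\log\cN(V,u)}\dif u.
\end{equation*}
Sum over $j\ge1$, noting that $R(V_0)=0$ because $V_0$ is a single point, and that $R(V)\le R(V_j)+u_j$.
\end{proof}

Let $V$ be the set of loss vectors $(|X_i-G(X_i)|)_{i\le n}$, $G\in\cG$. Then $V\subseteq[0,D]^n$ and $R(V)=\cR_n(\cG)$, and the triangle inequality gives $\cN(V,u)\le\cN(\cG,u)$. Set $k:=\lceil1/c\rceil$. Substituting $u=k\delta$ in Lemma~\ref{lem:dudley}, we obtain
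\begin{equation*}
\cR_n(\cG)\le\frac{4\sqrt2\,k}{\sqrt n}\int_0^{D/k}\sqrt{\log\cN(\cG,k\delta)}\dif\delta.
\end{equation*}
Theorem~\ref{thm:main} thus follows from the next proposition.

\subsection{The covering number bound}

Define the common modulus of continuity of the flows by
\begin{equation*}
\omega(r):=\sup_{f\in\cF,\ t\in I}\ \sup_{|y-y'|\le r}|e^{tf}y-e^{tf}y'|,
\end{equation*}
where $y,y'$ range over $\Reals^d$. It is nondecreasing, and $\omega\le\bar\beta$ by \eqref{eq:beta}. A segment of length at most $r+r'$ can be cut into two of lengths at most $r$ and $r'$, so
\begin{equation}\label{eq:subadd}
\omega(r+r')\le\omega(r)+\omega(r').
\end{equation}
Each iterate $\omega^j$ is then nondecreasing, subadditive, and at most $\bar\beta^j$. (The function $\bar\beta$ itself need not be subadditive: for constant fields, $\beta(r,t)=r+|t|r^2$ is admissible.)

\begin{proposition}\label{prop:cover}
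For all $\delta>0$ and all weights $\gamma$, we have $\log\cN(\cG,k\delta)\le h_{c,\gamma}(\delta)$.
\end{proposition}
\begin{proof}
Put $\delta_i:=\rho_i(\gamma_i\delta)$, and take smallest nets of $\cA,\cF,K$ of radii $\delta_1,\delta_2,\delta_3$. Given $G$ as in \eqref{eq:G}, move each of its $2m+1$ parameters to a nearest net point, and call the result $G'$. At most $\exp h_{c,\gamma}(\delta)$ maps $G'\in\cG$ arise in this way.

Fix $x\in K$, and let $r_j$ be the distance between the states reached after $j$ flows in $G(x)$ and in $G'(x)$. Both trajectories stay in $\tilde K$, as one sees by setting the remaining times to $0$ in Assumption~\ref{as:F}. So Lemma~\ref{lem:flow} below gives
\begin{equation}\label{eq:recursion}
r_j\le\omega(r_{j-1})+L_0\delta_1+\bar B\delta_2,\qquad r_0\le\delta_3.
\end{equation}
By \eqref{eq:subadd} and induction,
\begin{equation*}
r_m\le\sum_{j=0}^{m-1}\omega^j(L_0\delta_1)+\sum_{j=0}^{m-1}\omega^j(\bar B\delta_2)+\omega^m(\delta_3).
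\end{equation*}
Since $kc\ge1$, subadditivity also gives $\omega^j(L_0\delta_1)\le k\,\omega^j(cL_0\delta_1)$. Now $\omega^j\le\bar\beta^j$ and \eqref{eq:rho} yield
\begin{equation*}
|G(x)-G'(x)|=r_m\le(k\gamma_1+\gamma_2+\gamma_3)\delta\le k\delta.\qedhere
\end{equation*}
\end{proof}

\subsection{A lemma on a single flow}

\begin{lemma}\label{lem:flow}
Let $f,g\in\cF$, $t,t'\in I$, and $y,y'\in\Reals^d$. Suppose that $|f-g|\le\eta$ at the points $e^{sf}y$ for all $s$ between $0$ and $t$. Then
\begin{equation*}
|e^{tf}y-e^{t'g}y'|\le\bar B\eta+\omega(|y-y'|)+L_0|t-t'|.
\end{equation*}
\end{lemma}
\begin{proof}
We have $|e^{tg}y-e^{tg}y'|\le\omega(|y-y'|)$ by definition, and $|e^{tg}y'-e^{t'g}y'|\le L_0|t-t'|$ because $|g|\le L_0$.

It remains to join $e^{tg}y$ to $e^{tf}y$. Use the curve $H(s):=e^{(t-s)g}e^{sf}y$, for $s$ between $0$ and $t$, which is Lipschitz by Assumption~\ref{as:F} and Gr\"onwall's inequality. The points $H(s)$ and $H(s+\tau)$ are the images, under the same map $e^{(t-s)g}$, of $z:=e^{sf}y$ and of
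\begin{equation*}
e^{-\tau g}e^{\tau f}z=z+\tau\big(f(z)-g(z)\big)+o(\tau).
\end{equation*}
So \eqref{eq:beta} gives $|H'(s)|\le\kappa(t-s)\eta$ wherever $H'(s)$ exists. Integrating, we get $|H(t)-H(0)|\le\bar B\eta$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The complexity bound of Hanson and Raginsky reduces to the scalar recursion \eqref{eq:recursion}. Passing to the exact modulus of continuity lets one solve this recursion as if the layers were Lipschitz, while keeping the full benefit of a nonlinear comparison function. The recursion also explains the correct form of the theorem. An error in a vector field accumulates along the trajectory and is weighted by $\bar B$, whereas an error in a time only slides the endpoint and is weighted by the speed $L_0$.

Convexity of $\Reals^d$ entered only in \eqref{eq:subadd}, where a minimizing geodesic would serve as well as a segment. This suggests using the same recursion for flows on complete Riemannian manifolds.

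\begin{thebibliography}{10}

\bibitem{HR22}
J.~Hanson and M.~Raginsky, ``Fitting an immersed submanifold to data via Sussmann's orbit theorem,'' arXiv:2204.01119, 2022.

\bibitem{HR25}
J.~Hanson and M.~Raginsky, ``Fitting an immersed submanifold to data via Sussmann's orbit theorem,'' \emph{Math. Control Signals Systems}, vol.~37, no.~3, pp.~479--506, 2025.

\bibitem{Sus73}
H.~J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol.~180, pp.~171--188, 1973.

\bibitem{BFT17}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2017, arXiv:1706.08498.

\bibitem{Mar23}
P.~Marion, ``Generalization bounds for neural ordinary differential equations and deep residual networks,'' in \emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2305.06648.

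\bibitem{HR24}
J.~Hanson and M.~Raginsky, ``Rademacher complexity of neural ODEs via Chen--Fliess series,'' arXiv:2401.16655, 2024.

\bibitem{DL93}
R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{HNW93}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd~ed. Springer, 1993.

\bibitem{Dud67}
R.~M. Dudley, ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{J. Funct. Anal.}, vol.~1, pp.~290--330, 1967.

\bibitem{Mas00}
P.~Massart, ``Some applications of concentration inequalities to statistics,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol.~9, pp.~245--303, 2000.

\end{thebibliography}

\end{document}
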